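\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\Adot}{\dot{\mathcal{A}}}
\newcommand{\Comp}{\mathcal{C}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}

\begin{document}

\title{Multidimensional Sorting:\\ Comparative Statics by Polynomial Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In multidimensional assignment models, technological change splits into a gradient, which moves earnings, and a divergence-free part, which moves workers. Boerma, Ottolini, and Tsyvinski establish this decomposition and rely on the theory of elliptic equations to solve the associated Poisson equation. We give a short proof that does without that theory. The setting is theirs: a compact convex skill set with smooth boundary, a smooth positive density, a smooth nondegenerate technology, and a smooth equilibrium that is differentiable in technology. We construct the earnings response as a limit of polynomial least squares fits. One estimate gives both existence and smoothness up to the boundary.

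\medskip\noindent\textbf{JEL-Codes}: C65, C78, J31.
\end{abstract}

\section{Introduction}

When workers and jobs differ along several dimensions, a new technology changes both what workers earn and which jobs they hold. \citet{BOT} show that the two responses are the components of a weighted Helmholtz decomposition of technological change, and that the earnings response solves a Poisson equation. Why does this decomposition exist for every smooth technological change? How much analysis does it take to see this?

The economic part of their argument is a differentiation of two equilibrium conditions. The hard part is to solve the Poisson equation, which has variable coefficients and a condition on the boundary of the skill set. For this they refer to elliptic theory \citep[Chapter 6]{Evans}. That route first produces a weak solution, using a Sobolev space, the Poincar\'e inequality, and the Lax-Milgram theorem. To make the equation and the boundary condition hold pointwise, it then localizes, flattens the boundary, estimates difference quotients, recovers normal derivatives, repeats this at each order, and applies a Sobolev embedding.

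We prove their main result (Theorems \ref{t:helmholtz} and \ref{t:poisson}), together with its least squares form (Theorem \ref{t:regression}), without any of these steps. We keep their setting: the skill set is compact and convex with smooth boundary, the primitives are smooth and nondegenerate, and the equilibrium is smooth and differentiable in technology. The proof uses multivariable calculus, least squares in finite dimensions, and cosine series.

The idea is as follows. Relabel skills so that they fill the unit ball. On the ball, the unweighted Helmholtz decomposition of a polynomial vector field is an ordinary regression on finitely many polynomial gradients. To account for the weights, which come from complementarities and the skill density, we run this regression repeatedly and feed each fit into the next. The $k$-th fit has degree at most $k^2$, while the distance between successive fits falls faster than any power of $k$. Differentiating a polynomial costs only a power of its degree. The fits therefore converge with all their derivatives, up to the boundary. Their limit is the change in marginal earnings.

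The rest of the argument also shortens. Comparing one worker's marginal earnings in the old and the new job gives the decomposition directly, and one Pythagorean identity gives the uniqueness claims in all three theorems.

\head{Literature} The three theorems and the rearrangement formulation are due to \citet{BOT}, and our treatment of market clearing and complementarity follows theirs. \citet{Brenier} observed that the Helmholtz decomposition is the linearization of polar factorization. \citet{PPT} use an implicit function theorem in H\"older spaces to prove that transport potentials are differentiable in the cost, under regularity and strict contact conditions. They invert the same Poisson operator and obtain the same quadratic problem. We assume differentiability in technology, as \citet{BOT} do.

The standard proof of the smooth Helmholtz decomposition combines the orthogonal projection of \citet{Weyl} with the difference quotients of \citet{Nirenberg}; see \citet{VSD} for a recent account. \citet{Lanza} treats the unweighted decomposition in H\"older spaces through potential theory.

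Each ingredient of our construction has a precedent. The polynomial decomposition on an ellipsoid is known in the study of rotating fluids \citep{BR,Ivers}, and \citet{AS} solve the Neumann problem on ellipsoids with polynomial data. The proof of Lemma \ref{l:polynomial}, with the same two test functions, appears for $d=3$ in \citet[Section 2.2]{CV}. \citet{KS} pass from polynomial to entire data for the Dirichlet problem on an ellipsoid. \citet{ACH} move Neumann problems to the ball and deduce rapid polynomial approximation from the smoothness of the solution; we argue in the opposite direction. Our recursion is a preconditioned Richardson iteration. \citet{MLR} and \citet{CLL} track the complexity of similar iterates to approximate solutions of elliptic equations by neural networks. Lemma \ref{l:approx} is a crude form of the theorems of Jackson, Bernstein, and Markov \citep{DL}. Our contribution is to combine these ingredients into a proof of existence and boundary smoothness with general smooth weights, and we prove each one that we use.

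\section{Model}

We recall the economy of \citet{BOT}, keeping only what the proof uses.

\subsection{Environment}

Workers have skills $x\in X\subset\mathbb{R}^d$ with probability density $f$. Jobs have characteristics $z\in Z\subset\mathbb{R}^d$ with probability density $g$. Under technology $t$, a match produces $y_t(x,z)$. We drop the index at $t=0$, and a dot denotes a derivative in $t$ at $t=0$.

\subsection{Competitive Equilibrium}

In equilibrium, worker $x$ holds job $\tau_t(x)$ and earns $w_t(x)$. We use two equilibrium conditions. The labor market clears: $\tau_t$ carries $f$ to $g$. Firms optimize: worker $x$ maximizes $u\mapsto y_t(u,\tau_t(x))-w_t(u)$ over $X$.

\head{Rearrangement} Label each job by its initial holder, and write
\[
\mathsf{y}_t(u,x):=y_t(u,\tau(x)),\qquad r_t:=\tau_t^{-1}\circ\tau .
\]
Under technology $t$, worker $r_t(x)$ takes over the job of worker $x$. Technological change and complementarity are
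\begin{equation}\label{e:def}
\Adot(x):=(\nabla_1\dot{\mathsf{y}})(x,x),\qquad \Comp(x):=(\nabla^2_{12}\mathsf{y})(x,x).
\end{equation}

\subsection{Assumptions}

Throughout, smooth means infinitely differentiable up to the boundary.\footnote{On a compact domain with smooth boundary, the two usual definitions agree: all derivatives of a function extend continuously to the boundary if and only if it is the restriction of a smooth function on $\mathbb{R}^d$ \citep{Seeley}. We use them interchangeably.}

\begin{assumption}\label{a:primitives}
The set $X$ is compact and convex, with nonempty interior and smooth boundary. The density $f$ is smooth and strictly positive on $X$. Each $y_t$ is smooth, and $\nabla^2_{12}y$ is invertible.
\end{assumption}

\begin{assumption}\label{a:smooth}
For $t$ near zero, $w_t$ is smooth and $\tau_t:X\to Z$ is smooth with a smooth inverse.
\end{assumption}

\begin{assumption}\label{a:diff}
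As $t\to0$, the quotients $(y_t-y)/t$ and $(w_t-w)/t$ converge to $\dot y$ and $\dot w$ uniformly, together with their gradients in skills, and $(r_t(x)-x)/t$ converges uniformly to $\dot r(x)$. The function $\dot y$ is smooth.
\end{assumption}

\noindent These conditions belong to the standing framework of \citet[Section 2.4]{BOT}. There, Assumption \ref{a:smooth} is taken from the regularity theory of optimal transport under twist, Ma-Trudinger-Wang, and convexity conditions. We have no other use for those conditions. Assumption \ref{a:diff} spells out the differentiability in technology that they assume. It asks only that $\dot w$ be $C^1$ and $\dot r$ be continuous; their smoothness is part of our conclusion.

\section{Comparative Statics}

This section reduces the three theorems to one set of normal equations. Section \ref{s:feasible} uses market clearing, Section \ref{s:earnings} uses firm optimality, and Section \ref{s:solving} combines the two.

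\subsection{Feasible Reallocation}\label{s:feasible}

Call a continuous vector field $b$ on $X$ \textit{balanced} if
\[
\int_X b\cdot\nabla h\,dx=0\qquad\text{for every }h\in C^1(X).
\]
When $b$ is $C^1$, the divergence theorem gives
\begin{equation}\label{e:div}
\int_X b\cdot\nabla h\,dx=\int_{\partial X}h\,b\cdot n\,dS-\int_X h\,\nabla\cdot b\,dx,
\end{equation}
where $n$ is the outward unit normal. Taking first $h$ supported in the interior, and then general $h$, shows that such a field is balanced if and only if
\begin{equation}\label{e:feasible}
\nabla\cdot b=0\ \text{ on }X,\qquad b\cdot n=0\ \text{ on }\partial X .
\end{equation}
Let $\mathcal{D}$ be the set of smooth fields $\rho$ for which $f\rho$ satisfies (\ref{e:feasible}), and let $\mathcal{G}$ be the set of gradients of smooth functions. By (\ref{e:div}), these sets are orthogonal under the density $f$.

Market clearing implies $\int h(r_t(x))f(x)\,dx=\int h(x)f(x)\,dx$ for every $h\in C^1(X)$. Differentiating at $t=0$ shows that $f\dot r$ is balanced.

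\subsection{Changes in Earnings}\label{s:earnings}

The first-order condition of the firm is $\nabla w_t(x)=(\nabla_1y_t)(x,\tau_t(x))$. It holds in the interior of $X$ and, by continuity, on the boundary. Apply it to the worker $u=r_t(x)$ under both the new and the initial technology, and subtract:
\[
\nabla(w_t-w)(u)=\nabla_1(\mathsf{y}_t-\mathsf{y})(u,x)-\big[(\nabla_1\mathsf{y})(u,u)-(\nabla_1\mathsf{y})(u,x)\big].
\]
Divide by $t$ and let $t\to0$. Since $(u-x)/t\to\dot r(x)$, we obtain
\begin{equation}\label{e:response}
\Adot=\nabla\dot w+\Comp\,\dot r .
\end{equation}

\head{Complementarity} Differentiating $\nabla w(x)=(\nabla_1\mathsf{y})(x,x)$ in $x$ gives $\Comp(x)=\nabla^2w(x)-(\nabla^2_{11}\mathsf{y})(x,x)$. This matrix is symmetric. It is positive semidefinite by the second-order condition of the firm, again extended to the boundary by continuity. It is invertible because it equals $(\nabla^2_{12}y)(x,\tau(x))\nabla\tau(x)$. Hence $\Comp$ and
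\[
\Comp_f:=f\,\Comp^{-1}
\]
are smooth, symmetric, and positive definite on $X$.

\subsection{Solving for the Two Responses}\label{s:solving}

We now state the results of \citet{BOT}, with their numbering.

\begin{theorem}\label{t:helmholtz}\textit{The Helmholtz Decomposition.}
Under Assumptions \ref{a:primitives} and \ref{a:smooth}, every smooth vector field $\Adot$ on $X$ can be written in exactly one way as
\begin{equation}\label{e:helmholtz}
\Adot=\nabla\varphi+\Comp\rho,\qquad\nabla\varphi\in\mathcal{G},\quad\rho\in\mathcal{D}.
\end{equation}
If Assumption \ref{a:diff} also holds and $\Adot$ is the technological change in (\ref{e:def}), then $\nabla\dot w=\nabla\varphi$ and $\dot r=\rho$.
\end{theorem}

\begin{theorem}\label{t:poisson}\textit{The Poisson Equation.}
In the setting of Theorem \ref{t:helmholtz}, the function $\varphi$ is, up to an additive constant, the only solution in $C^2(X)$ of
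\begin{equation}\label{e:poisson}
\nabla\cdot(\Comp_f\nabla\varphi)=\nabla\cdot(\Comp_f\Adot)\ \text{ on }X,\qquad
(\Comp_f\nabla\varphi)\cdot n=(\Comp_f\Adot)\cdot n\ \text{ on }\partial X .
\end{equation}
Reallocation is $\rho=\Comp^{-1}(\Adot-\nabla\varphi)$.
\end{theorem}

\begin{theorem}\label{t:regression}\textit{The Gradient Regression.}
In the setting of Theorem \ref{t:helmholtz}, the function $\varphi$ is, up to an additive constant, the only minimizer over $C^1(X)$ of
\[
Q(\psi):=\int_X(\Adot-\nabla\psi)^\top\Comp_f\,(\Adot-\nabla\psi)\,dx .
\]
\end{theorem}

\noindent Existence in all three theorems comes from the following proposition, which we prove in Section \ref{s:poly}.

\begin{proposition}\label{p:exist}\textit{Existence of a Smooth Fit.}
Let $X$ be as in Assumption \ref{a:primitives}. Let $A$ be a smooth vector field and $K$ a smooth field of symmetric positive definite matrices on $X$. Then $K(A-\nabla\varphi)$ is balanced for some smooth function $\varphi$.
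\end{proposition}

\begin{proof}[Proof of Theorems \ref{t:helmholtz} to \ref{t:regression}]
Consider the normal equations of the regression:
\begin{equation}\label{e:normal}
\Comp_f(\Adot-\nabla\varphi)\ \text{ is balanced.}
\end{equation}
By Proposition \ref{p:exist}, they have a smooth solution. If $\varphi$ is any $C^1$ solution and $h\in C^1(X)$, the cross term in $Q(\varphi+h)$ vanishes, so that
\[
Q(\varphi+h)=Q(\varphi)+\int_X\nabla h^\top\Comp_f\nabla h\,dx .
\]
The last integral is positive unless $h$ is constant. Thus every solution minimizes $Q$, and all minimizers, hence all solutions, agree up to a constant.

The equality in (\ref{e:helmholtz}) is the same as $f\rho=\Comp_f(\Adot-\nabla\varphi)$, and conditions (\ref{e:feasible}) for this field are exactly (\ref{e:poisson}). So (\ref{e:normal}) is equivalent to (\ref{e:poisson}) when $\varphi$ is $C^2$, and to $\rho\in\mathcal{D}$ when $\varphi$ is smooth. This gives existence and uniqueness in each theorem.

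Finally, under Assumption \ref{a:diff}, equation (\ref{e:response}) gives $\Comp_f(\Adot-\nabla\dot w)=f\dot r$, which is balanced. So $\dot w$ is a $C^1$ solution of (\ref{e:normal}). It follows that $\nabla\dot w=\nabla\varphi$ and $\dot r=\rho$.
\end{proof}

\head{Discussion} The additive constant cannot be removed, since a uniform transfer from firms to workers preserves equilibrium.

Infinite differentiability matters only in Proposition \ref{p:exist}. When $\Adot$ comes from a differentiable equilibrium path, $\dot w$ itself solves (\ref{e:normal}). For that field, the proof above therefore also works with finitely many derivatives. It suffices that $y_t$ and $w_t$ are $C^3$, that $\tau_t$ and its inverse are $C^2$, and that $f$, $\Adot$, and $\dot r$ are $C^1$, with $\mathcal{G}$ and $\mathcal{D}$ taken to consist of $C^1$ fields. Proposition \ref{p:exist} is what gives the decomposition of an arbitrary smooth field from the initial equilibrium alone.

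\section{Polynomial Least Squares}\label{s:poly}

This section proves Proposition \ref{p:exist}. Section \ref{s:ball} treats polynomial fields on the closed unit ball $B$ with $K=I$. Section \ref{s:weights} allows smooth fields and weights, and Section \ref{s:relabel} allows a general skill set. We write $\|F\|^2=\int_B|F|^2dx$.

\subsection{Polynomial Technological Change}\label{s:ball}

On the ball, finitely many normal equations imply all the others.

\begin{lemma}\label{l:polynomial}\textit{Polynomial Decomposition.}
For each polynomial vector field $F$ of degree at most $m$, there is a polynomial gradient $PF$ of degree at most $m$ such that $F-PF$ is balanced on $B$. The map $P$ is linear, and $\|PF\|\le\|F\|$.
\end{lemma}

\begin{proof}
We use the test functions of \citet{CV}. Let $PF$ be the least squares fit of $F$ among gradients of polynomials of degree at most $m+1$. The residual $b=F-PF$ has degree at most $m$ and is orthogonal to all these gradients.

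The polynomial $h=(1-|x|^2)\,\nabla\cdot b$ has degree at most $m+1$ and vanishes on $\partial B$. By (\ref{e:div}), $\int_B(1-|x|^2)(\nabla\cdot b)^2dx=0$, so $\nabla\cdot b=0$. The polynomial $h=b\cdot x$ also has degree at most $m+1$, and equals $b\cdot n$ on $\partial B$. By (\ref{e:div}) again, $\int_{\partial B}(b\cdot n)^2dS=0$. Hence $b$ is balanced.

In particular, $PF$ is the orthogonal projection of $F$ onto the space of all polynomial gradients. So $P$ does not depend on $m$, is linear, and does not increase the norm.
\end{proof}

\head{Example} Let skills be uniform on the unit disk, with $\Comp=I$ and $\Adot(x)=(0,x_1^2)$. One regression gives
\[
\varphi=\tfrac14\big(x_2+x_1^2x_2-\tfrac13x_2^3\big),\qquad
\rho=\tfrac14\big(-2x_1x_2,\;3x_1^2+x_2^2-1\big).
\]
Indeed, $\nabla\cdot\rho=0$, and $\rho\cdot x=\tfrac14x_2(|x|^2-1)$ vanishes on the circle.

\subsection{General Complementarities and Densities}\label{s:weights}

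Call a sequence of numbers \textit{rapid} if it is $O(k^{-N})$ for every $N$. We need two classical facts, which we apply entry by entry to vectors and matrices.

\begin{lemma}\label{l:approx}\textit{Smoothness and Polynomial Approximation.}
\begin{enumerate}
\item[(a)] If $u$ is smooth on $B$, there are polynomials $u_k$ of degree at most $k$ such that $\sup_B|u-u_k|$ is rapid.
\item[(b)] If $q_k$ are polynomials of degree at most $k^2$ and $\|q_k\|$ is rapid, then $\sum_kq_k$ converges uniformly on $B$ with all its derivatives.
\end{enumerate}
\end{lemma}

\noindent Appendix \ref{a:background} derives both from cosine series.

\begin{proof}[Proof of Proposition \ref{p:exist} when $X=B$]
Multiplying $K$ by a positive constant does not change the claim, so we may assume that its eigenvalues lie in $(0,1]$. Set $E=I-K$ and $F=KA$. By compactness, the operator norm of $E$ satisfies $\sup_B|E|<\theta$ for some $\theta<1$. We seek a smooth gradient $p$ for which
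\[
K(A-p)=F+Ep-p
\]
is balanced.

By Lemma \ref{l:approx}(a), choose polynomial approximations $F_k$ and $E_k$ of degree at most $k$ with rapid uniform errors. After replacing finitely many $E_k$ by zero, $\sup_B|E_k|\le\theta$ for all $k$. Define
\begin{equation}\label{e:iteration}
p_0=0,\qquad p_k=P(F_k+E_kp_{k-1}).
\end{equation}
By Lemma \ref{l:polynomial}, $p_k$ is a polynomial gradient of degree at most $1+\dots+k\le k^2$. The norms $\|p_k\|$ are bounded, since $\|p_k\|\le\|F_k\|+\theta\|p_{k-1}\|$.

Let $\delta_k=\|p_k-p_{k-1}\|$. Subtracting two consecutive steps of (\ref{e:iteration}) gives
\begin{equation}\label{e:estimate}
\delta_{k+1}\le\theta\,\delta_k+\|F_{k+1}-F_k\|+\|(E_{k+1}-E_k)p_k\| .
\end{equation}
The last two terms are rapid. For each fixed $N$, the numbers $a_k=k^N\delta_k$ therefore satisfy $a_{k+1}\le\frac{1+\theta}{2}a_k+1$ for all large $k$, and so are bounded. Thus $\delta_k$ is rapid.

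By Lemma \ref{l:approx}(b), applied to $q_k=p_k-p_{k-1}$, the fields $p_k$ converge uniformly with all derivatives to a smooth field $p$. Their potentials $\varphi_k(x)=\int_0^1p_k(sx)\cdot x\,ds$ converge as well, so $p=\nabla\varphi$ with $\varphi$ smooth. Each field $F_k+E_kp_{k-1}-p_k$ is balanced by Lemma \ref{l:polynomial}. Hence so is the uniform limit $F+Ep-p$.
\end{proof}

\subsection{General Skill Sets}\label{s:relabel}

It remains to relabel skills. This changes only $A$ and $K$, which were arbitrary in Section \ref{s:weights}.

\begin{proof}[Proof of Proposition \ref{p:exist}]
Translate and dilate so that $B\subseteq X$. The ray in a unit direction $e$ meets $\partial X$ at one point $R(e)e$, with $R(e)\ge1$. Convexity gives $x\cdot n(x)\ge1$ on $\partial X$, so the ray crosses the boundary transversally and $R$ is smooth. Take a smooth nondecreasing function $\eta$ on $[0,1]$ that vanishes near $0$ and has $\eta(1)=1$. The map
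\[
\Phi(se)=s\,R(e)^{\eta(s)}e,\qquad0\le s\le1,\quad|e|=1,
\]
is the identity near the origin, preserves directions, and has positive radial derivative. It is therefore a diffeomorphism from $B$ onto $X$.

Let $J$ be its Jacobian matrix, and set $\tilde A=J^\top(A\circ\Phi)$ and $\tilde K=|\det J|\,J^{-1}(K\circ\Phi)J^{-\top}$. Both are smooth, and $\tilde K$ is symmetric and positive definite. For all $h,\varphi\in C^1(X)$, a change of variables gives
\[
\int_X\nabla h\cdot K(A-\nabla\varphi)\,dx=\int_B\nabla(h\circ\Phi)\cdot\tilde K\big(\tilde A-\nabla(\varphi\circ\Phi)\big)\,dx .
\]
Section \ref{s:weights} provides a smooth $\tilde\varphi$ for which $\tilde K(\tilde A-\nabla\tilde\varphi)$ is balanced on $B$. With $\varphi=\tilde\varphi\circ\Phi^{-1}$, both sides vanish for every $h$.
\end{proof}

\section{Conclusion}

In the smooth assignment model of \citet{BOT}, the change in marginal earnings is, after a relabeling of skills, a limit of polynomial regressions. The single estimate (\ref{e:estimate}) makes these regressions converge with all their derivatives. Elliptic theory gives more, such as sharp estimates for data of finite regularity, but the comparative statics do not require it.

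\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Mathematical Background}\label{a:background}

This appendix proves Lemma \ref{l:approx}. The Chebyshev polynomial $T_j$ is defined by $T_j(\cos\vartheta)=\cos j\vartheta$. It has degree $j$, and $T_j'(1)=j^2$.

\subsection{Proof of Lemma \ref{l:approx}(a)}

Regard $u$ as a smooth function on $\mathbb{R}^d$. The function $u(\cos\vartheta_1,\dots,\cos\vartheta_d)$ is smooth, periodic, and even in each variable. It equals its cosine series, whose coefficients $c_j$ are $O(|j|^{-N})$ for every $N$ by repeated integration by parts. Hence
\[
u(x)=\sum_{j_1,\dots,j_d\ge0}c_j\,T_{j_1}(x_1)\cdots T_{j_d}(x_d)\qquad\text{on }[-1,1]^d\supseteq B .
\]
Let $u_k$ be the sum of the terms with $j_1+\dots+j_d\le k$. The error is at most the sum of the remaining $|c_j|$, which is rapid. \qed

\subsection{Proof of Lemma \ref{l:approx}(b)}

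Let $q$ be a polynomial of degree at most $m$, where $m\ge1$, and let $M=\sup_B|q|$. For $x\in B$ and a unit vector $e$, consider
\[
\ell_\pm(s)=q\big(\tfrac{1+s}{2}\,x\pm\tfrac{1-s}{2}\,e\big),\qquad-1\le s\le1 .
\]
Each of these polynomials is bounded by $M$. Its coefficients in the basis $T_0,\dots,T_m$ are the cosine coefficients of $\ell_\pm(\cos\vartheta)$, so they are at most $2M$ in absolute value. Thus $|\ell_\pm'(1)|\le2m^3M$. Since $\ell_-'(1)-\ell_+'(1)=\nabla q(x)\cdot e$,
\begin{equation}\label{e:markov}
\sup_B|\nabla q|\le4m^3\sup_B|q| .
\end{equation}

Choose $x^*\in B$ with $|q(x^*)|=M$, and let $\lambda=1/(16m^3)$. The ball $(1-\lambda)x^*+\lambda B$ lies in $B$, within distance $2\lambda$ of $x^*$. By (\ref{e:markov}), $|q|\ge M/2$ on this ball, so $\|q\|\ge\frac12M\lambda^{d/2}\operatorname{vol}(B)^{1/2}$. Combining this bound with repeated use of (\ref{e:markov}) gives, for each multi-index $\alpha$,
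\[
\sup_B|\partial^\alpha q|\le c_{\alpha,d}\,m^{3|\alpha|+3d/2}\,\|q\| .
\]
For $q=q_k$ and $m=k^2$, the right-hand side is summable in $k$ because $\|q_k\|$ is rapid. \qed

\end{document}
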